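\documentclass[preprint,authoryear,11pt,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\var{\mathbb{V}\mathrm{ar}}
\def\cov{\mathbb{C}\mathrm{ov}}
\def\la{\lambda}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\begin{frontmatter}
\title{The worst-case level of the chi-square test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine how large the true level of Pearson's test can be when nothing is assumed about the null probabilities. With $m$ classes and critical value $x\ge m+5$, the largest level converges, as the sample size $n$ grows, to $1-e^{-\theta}$, where $\theta$ is the smaller root of $\theta+(m-1)/\theta=x+2$. When $m\to\infty$ and $n/\sqrt m\to\la$, the largest level of the usual test at any nominal level below $1/2$ tends to $1-1/e$ if $\la$ is above an explicit threshold, and to $1$ if $\la=0$.
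\end{abstract}
\end{frontmatter}

\section{Preliminaries}

A user of the goodness-of-fit test of \citet{Pearson} takes the critical value from a table that depends on the number of classes and on the nominal level. The true level depends also on the sample size and on the null probabilities. When there are many thinly populated classes the two levels may be far apart, and in this note we find how far.

Let $X_1,\ldots,X_n$ be iid with $\P(X_k=i)=p(i)>0$ for $i=1,\ldots,m$, where $m\ge2$, and let $N_i$ be the number of observations in class $i$. \citet{RW} analysed Pearson's statistic through the decomposition
\begin{equation}\label{deco}
\chi_n^2=\sum_{i=1}^m\frac{(N_i-np(i))^2}{np(i)}=n^{-1}(U_n+S_n)-n,
\end{equation}
where
$$
U_n=\sum_{k\ne l}\frac{I(X_k=X_l)}{p(X_k)},\qquad S_n=\sum_{k=1}^n\frac1{p(X_k)}.
$$
They let $m\to\infty$ with $n/\sqrt m\to\la$ and assumed
$$
\leqno(\text{C})\hspace{1.7in}\var\,p^{-1}(X_1)=o(mn).
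$$
The limit of $(\chi^2_n-m)/\sqrt{2m}$ is then degenerate for $\la=0$, a scaled and centred Poisson variable for $0<\la<\infty$ and, under a further moment condition, standard normal for $\la=\infty$.

Condition (C) removes $S_n$ from the limit, but it restricts the null hypothesis, which is often not the statistician's to choose. We drop it and study the \emph{worst-case level}
$$
L_{n,m}(x)=\sup_p\,\P(\chi_n^2\ge x),
$$
the supremum being over all positive probability vectors with $m$ entries. Equivalently, $1-L_{n,m}(x)$ is the confidence coefficient of the region $\{p:\chi_n^2<x\}$.

Throughout, $d=m-1$. For $x\ge d$ let $\theta=\theta(m,x)$ be the root in $(0,1)$ of
\begin{equation}\label{theta}
\theta+\frac d\theta=x+2.
\end{equation}
This root is strictly decreasing in $x$, and it tends to $1$ when $m\to\infty$ and $x/m\to1$.

Two choices of $p$ give lower bounds. First, give each of the classes $1,\ldots,d$ the expected count $\mu=\theta/d=1/(x+2-\theta)<1/2$. Each of them contributes at least $\mu$ to $\chi_n^2$, and an occupied one contributes at least $1/\mu-2+\mu$. By \eqref{theta}, a single observation in these classes forces $\chi_n^2\ge x$. Hence, for every $n$,
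\begin{equation}\label{low1}
L_{n,m}(x)\ge1-(1-\theta/n)^n>1-e^{-\theta}.
\end{equation}
Second, take $p(i)=1/(x+n)$ for $i\le d$. If class $m$ is empty, then $\chi_n^2\ge S_n/n-n=x$, so that
\begin{equation}\label{low2}
L_{n,m}(x)\ge\Big(\frac{d}{x+n}\Big)^n.
\end{equation}

We show in Section~2 that \eqref{low1} is asymptotically exact when $m$ is fixed and $x\ge m+5$, and also for the usual critical values when $m$ grows no faster than a constant multiple of $n^2$. Section~3 contains numerical values, corrected critical values, a comparison with earlier work and the cases left open. The auxiliary inequalities are in the appendices.

\section{Single and double asymptotics of the worst-case level}

We begin with a fixed number of classes. For $0<\mu<\infty$ let $\xi(\mu)$ denote the law of $(N-\mu)^2/\mu$ with $N\sim\mathrm{Pois}(\mu)$, and let $\xi(\infty)$ be the chi-square law with one degree of freedom. All these laws have mean one. The core of the problem is the following sharp inequality.

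\begin{theorem}\label{pois}
Let $d\ge1$ and $x\ge d+6$. If $\xi_1,\ldots,\xi_d$ are independent and $\xi_i\sim\xi(\mu_i)$ with $0<\mu_i\le\infty$, then
$$
\P(\xi_1+\cdots+\xi_d\ge x)\le1-e^{-\theta}.
$$
Equality holds if and only if $\mu_1=\cdots=\mu_d=\theta/d$.
\end{theorem}

\begin{proof}
If all $\mu_i=\theta/d$, the sum is below $x$ exactly when all the Poisson counts vanish, which gives equality.

In general, let $b_i$ be the left endpoint of the support of $\xi_i$. Then $b_i=\mu_i$ if $\mu_i\le1/2$, and $b_i\le1/(4\mu_i)$ otherwise. In both cases $0\le b_i\le1/2$. Put
$$
\delta=x-d\ge6,\qquad B=\sum_{i=1}^db_i,\qquad t=x-B,\qquad\beta=\frac1{t+2},\qquad\kappa=\frac{\theta\beta}{1-\theta\beta}.
$$
We have $x\ge t\ge(x+\delta)/2\ge13/2$. By \eqref{theta}, $1-\theta=(\delta+2-\theta)/(x+2-\theta)$, and therefore
\begin{equation}\label{gap}
\frac{\delta+1}{x+1}\le1-\theta\le\frac{\delta+2}{x+2}.
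\end{equation}

Let $\eta_i=\min(\xi_i-b_i,t)$, $T=\sum_i\eta_i$ and $A=\{T<t\}=\{\sum_i\xi_i<x\}$. Write
$$
h_i=-\log(1-\E\,\eta_i/t),\qquad u=\E(T\,|\,A).
$$
Since $\E\,\eta_i\le1-b_i$, we have $t-\E\,T\ge\delta$, and Lemma~\ref{rem} gives
\begin{equation}\label{start}
-\log\P(A)\le\sum_{i=1}^dh_i-\frac{\delta-1}{t-1}\cdot\frac u{t-u}.
\end{equation}
Call $i$ \emph{sparse} if $\mu_i\le3\beta$ and \emph{dense} otherwise, noting that $3\beta<1/2$. For a dense index $h_i$ may be too large, and we shall pay for the excess with the last term of \eqref{start}. Set $\gamma_i=0$ for sparse $i$, $\gamma_i=1/2-b_i$ for dense $i$, and $\Gamma=\sum_i\gamma_i$.

We first bound $u$ from below. Let $g=\max(5,t/3)<t$ and $G_i=t-\sum_{j\ne i}\eta_j$, so that $A=\{\eta_i<G_i\}$. If $i$ is dense, then $g\ge\max(5,1/\mu_i-1)$, and Lemma~\ref{trunc} shows that
$$
\E\,\eta_iI(\eta_i<y)\ge\gamma_i\,\P(\eta_i<y),\qquad g<y\le t.
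$$
Conditioning on $G_i$, which is independent of $\eta_i$, and using Markov's inequality, we get
$$
\E(\eta_i\,|\,A)\ge\gamma_i\,\P(G_i>g\,|\,A)\ge\gamma_i\,\P(T<t-g\,|\,A)\ge\gamma_i\Big(1-\frac u{t-g}\Big).
$$
The resulting bound is trivial for sparse $i$. Summation gives $u\ge\Gamma(1-u/(t-g))$, which rearranges to
$$
\frac u{t-u}\ge\frac{\Gamma}{t+\Gamma g/(t-g)}.
$$
Now $\Gamma\le d/2-B\le(d-B)/2\le(t-6)/2$, and this implies $\Gamma g/(t-g)\le t/4$. Indeed, this is clear if $g=t/3$, and for $g=5$ it follows from $t^2-15t+60>0$. Thus \eqref{start} yields
\begin{equation}\label{sum}
-\log\P(A)\le\sum_{i=1}^d(h_i-K\gamma_i),\qquad K=\frac{4(\delta-1)}{5t(t-1)}.
\end{equation}

We claim that for every $i$
\begin{equation}\label{cell}
h_i-K\gamma_i\le\beta-\kappa(b_i-\beta),
\end{equation}
with strict inequality unless $\mu_i=\beta$. The claim proves the theorem. Indeed, $B=\theta+d/\theta-1/\beta$ by \eqref{theta}, so the right-hand sides of \eqref{cell} add up to
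$$
\frac{d\beta-\theta\beta B}{1-\theta\beta}=\theta,
$$
and $\P(A)\ge e^{-\theta}$. Equality forces all $\mu_i=\beta$. Then $B=d\beta$, so $d\beta$ is a root of \eqref{theta} smaller than $d$, that is, $d\beta=\theta$.

To prove \eqref{cell}, suppose first that $\mu_i\le\beta$. Then $b_i=\mu_i$ and $\E\,\eta_i\le t(1-e^{-\mu_i})$. Hence $h_i\le\mu_i$, and the claim follows.

Next let $\mu_i=\beta+s$ with $0<s\le2\beta$. Again $b_i=\mu_i$. When the Poisson count is $0$ or $1$, the variable $\eta_i$ equals $0$ or $1/\mu_i-2<t$, respectively. Therefore
$$
e^{-h_i}=\E(1-\eta_i/t)\ge e^{-\mu_i}\Big(1+\mu_i-\frac{1-2\mu_i}t\Big)=e^{-\mu_i}\Big(1+\frac s{1-2\beta}\Big).
$$
Using $\log(1+y)>2y/(2+y)$ for $y>0$, and $1+\kappa\le1/(1-\beta)$, we obtain
$$
h_i<\mu_i-\frac s{1-2\beta+s/2}\le\mu_i-\frac s{1-\beta}\le\beta-\kappa s.
$$

Finally, let $i$ be dense. Since $\E\,\eta_i\le1-b_i$, it is enough to show that
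$$
\Psi(b)=-\log\Big(1-\frac{1-b}t\Big)-K\Big(\frac12-b\Big)+\kappa(b-\beta)-\beta
$$
is negative on $[0,1/2]$. By convexity we need only check the endpoints. From $-\log(1-1/(2t))\le1/(2t-1)$ and $\kappa t\le\theta$ we get
$$
2(t+2)\Psi(1/2)\le\frac5{2t-1}-(1-\theta)\le\frac5{x+5}-\frac7{x+1}<0,
$$
where we used \eqref{gap}. At the other endpoint we use
$$
-\log\Big(1-\frac1t\Big)\le\frac1t+\frac1{2t(t-1)},\qquad t(t-1)\Big(\frac1t-\beta\Big)=2-6\beta,
$$
together with $t(t-1)\kappa\beta\ge\theta(1-2\beta)(1-3\beta)\ge\theta(1-6\beta)$. These give
$$
t(t-1)\Psi(0)\le\frac12-\theta-6\beta(1-\theta)-\frac25(\delta-6).
$$
The right-hand side is negative if $\delta\ge8$. If $\delta<8$, then \eqref{gap} gives $1-\theta\le10\beta$, and the right-hand side is at most $\frac12-\theta-\frac12(1-\theta)^2=-\theta^2/2<0$. This proves \eqref{cell}.
\end{proof}

\begin{theorem}\label{fixed}
Let $m\ge2$ and $x\ge m+5$ be fixed. Then
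$$
\lim_{n\to\infty}L_{n,m}(x)=1-e^{-\theta}.
$$
Along a sequence of null distributions, $\P(\chi_n^2\ge x)$ can tend to this value only if the $m-1$ smallest expected counts all tend to $\theta/(m-1)$.
\end{theorem}

\begin{proof}
In view of \eqref{low1} we need only the upper bound. Take any sequence $p_n$ and pass to a subsequence along which $np_n(i)\to\mu_i\in[0,\infty]$ for each $i$. Let $H$ be the set of classes with $\mu_i=\infty$. It is not empty.

The counts outside $H$ converge to independent Poisson variables. Hence their terms in \eqref{deco} converge to independent variables with laws $\xi(\mu_i)$, where $\xi(0)$ is the point mass at zero. Given these counts, the remaining $n'$ observations form a sample from $p_n(\cdot\,|\,H)$. If $\tilde\chi^2$ is the Pearson statistic of that sample, the classes in $H$ contribute
$$
\frac{n'}{np_n(H)}\,\tilde\chi^2+\frac{(n'-np_n(H))^2}{np_n(H)}
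$$
to $\chi_n^2$. Here $n-n'=O_\P(1)$ and $n-np_n(H)=O(1)$. All expected counts in $H$ tend to infinity, so by the multivariate Lyapunov theorem $\tilde\chi^2$ is conditionally asymptotically chi-square with $|H|-1$ degrees of freedom.

Thus $\chi_n^2$ converges in distribution to a sum of $d$ independent variables with laws of the form $\xi(\mu)$, $0\le\mu\le\infty$. Replacing each $\xi(0)$ by $\xi(\infty)$ only increases this sum. Since $[x,\infty)$ is closed, both assertions follow from Theorem~\ref{pois}.
\end{proof}

We now let $m$ grow. The two terms in \eqref{deco} are uncorrelated, but without (C) the fluctuations of $S_n/n$ can be of any order above $\sqrt m$, and zero correlation is not enough. The next result replaces the two terms by independent sums, with an error $o_\P(\sqrt m)$ for all $n$ and $p$.

\begin{theorem}\label{couple}
For all $n$, $m$ and $p$ the sample can be constructed together with mutually independent variables $Y_1,\ldots,Y_n,Z_1,\ldots,Z_m$ such that
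$$
Y_k\ge0,\quad\E\,Y_k=m/n,\qquad Z_i\ge-2,\quad\E\,Z_i=0,\quad\E\,Z_i^2\le2,
$$
and, for an absolute constant $c$ and all $0<\epsilon\le1$,
$$
\P\Big(\Big|\frac{S_n}n-\sum_{k=1}^nY_k\Big|+\Big|\frac{U_n}n-n-\sum_{i=1}^mZ_i\Big|>\epsilon\sqrt m\Big)\le\frac{c}{\epsilon^2m^{1/40}}.
$$
\end{theorem}

\begin{proof}
Write $\mu_i=np(i)$ and
$$
Q(k,\mu)=\frac{(k-\mu)^2-k}\mu=\frac{k(k-1)}\mu-2k+\mu.
$$
Then $S_n/n=\sum_k1/\mu_{X_k}$ and $U_n/n-n=\sum_iQ(N_i,\mu_i)$. For integers $k\ge0$ we have $Q(k,\mu)\ge-2$. If $\mu\ge1/4$, this holds because the minimum over real $k$ is $-1-1/(4\mu)$, and if $\mu<1/4$ it is clear from the second form. If $N\sim\mathrm{Pois}(\mu)$, then $Q(N,\mu)$ has mean $0$ and variance $2$.

Call class $i$ \emph{rare} if $\mu_i<m^{-3/5}$. Let $h=m^{-1/20}$, and group the other classes into \emph{blocks} according to the value of $\lfloor\mu_i^{-1/2}/h\rfloor$. There are $J\le2m^{7/20}$ blocks. For a block $C$ put $\mu_C=\sum_{i\in C}\mu_i$. The \emph{label} of an observation is its class if that class is rare, and its block otherwise.

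Take the following objects to be independent: the $n$ iid labels; for each block $C$, an iid sequence $W_{C,1},W_{C,2},\ldots$ with law $p(\cdot\,|\,C)$; and for each block, a variable $n_C^*\sim\mathrm{Pois}(\mu_C)$. Give the $j$th observation with label $C$ the value $W_{C,j}$. This produces a sample from $p$. Let $n_C$ be the number of observations with label $C$.

Define $Y_k$ as the conditional expectation of $1/\mu_{X_k}$ given the $k$th label. For $i\in C$ let $N_i^*$ count the $j\le n_C^*$ with $W_{C,j}=i$, and put $Z_i=Q(N_i^*,\mu_i)$. For rare $i$ put $Z_i=0$. The $N_i^*$ are independent $\mathrm{Pois}(\mu_i)$ variables, and they are independent of the labels. So the $Y_k$ and $Z_i$ have the stated properties, and it remains to estimate the errors.

If $i$ belongs to the block with index $j$, then $0\le1/\mu_i-(jh)^2\le2h\mu_i^{-1/2}$. As the conditional expectation minimizes the mean square error,
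\begin{equation}\label{e1}
\E\Big(\frac{S_n}n-\sum_kY_k\Big)^2\le\sum_i\mu_i\cdot\frac{4h^2}{\mu_i}=4m^{9/10}.
\end{equation}

With probability at least $1-m^{-1/5}$, no rare class contains two observations. On that event the rare classes contribute $\sum(\mu_i-2N_i)$ to $U_n/n-n$, and
\begin{equation}\label{e2}
\E\,\Big|\sum_{i\ \mathrm{rare}}(\mu_i-2N_i)\Big|\le3m^{2/5}.
\end{equation}

For a block $C$ let
$$
D_C(k)=\sum_{1\le j\ne l\le k}\Big(\frac{I(W_{C,j}=W_{C,l})}{p(W_{C,j}\,|\,C)}-1\Big).
$$
Then $\sum_{i\in C}Q(N_i,\mu_i)=D_C(n_C)/\mu_C+Q(n_C,\mu_C)$, and the same identity holds for the starred counts. Both $Q(n_C,\mu_C)$ and $Q(n_C^*,\mu_C)$ have absolute mean at most $2$, so
\begin{equation}\label{e3}
\E\sum_C|Q(n_C,\mu_C)-Q(n_C^*,\mu_C)|\le4J\le8m^{7/20}.
\end{equation}
As in \citet{RW}, $D_C(k)$ is a martingale in $k$ with mean zero and variance $2k(k-1)(|C|-1)$. Moreover,
$$
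\E\,|n_C(n_C-1)-n_C^*(n_C^*-1)|\le4\mu_C^{3/2}.
$$
For $\mu_C\le1$ this follows from the trivial bound $2\mu_C^2$. For $\mu_C>1$ it follows from the Schwarz inequality, since $\E(n_C-n_C^*)^2\le2\mu_C$ and $\E(n_C+n_C^*)^2\le6\mu_C^2$. Given all the $n_C$ and $n_C^*$, the differences $D_C(n_C)-D_C(n_C^*)$ are independent and centred. Using $\mu_C\ge|C|m^{-3/5}$, we conclude that
\begin{equation}\label{e4}
\E\Big(\sum_C\frac{D_C(n_C)-D_C(n_C^*)}{\mu_C}\Big)^2\le8\sum_C\frac{|C|}{\sqrt{\mu_C}}\le8m^{3/10}\sqrt{Jm}\le12m^{39/40}.
\end{equation}
The result follows from \eqref{e1}--\eqref{e4} by Markov's inequality.
\end{proof}

\begin{theorem}\label{double}
Suppose that $m=m_n\to\infty$, $n/\sqrt{m}\to\la\in[0,\infty]$ and $(x_n-m)/\sqrt{2m}\to z\in(0,\infty)$. Then every limit point $L$ of $L_{n,m}(x_n)$ satisfies
$$
\max\Big\{1-\frac1e,\ e^{-\sqrt2\la z-\la^2}\Big\}\le L\le\max\Big\{1-\frac1e,\ \frac1{1+\sqrt2\la z}\Big\}.
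$$
In particular, with $\la_z=1/(\sqrt2\,(e-1)z)$,
$$
L_{n,m}(x_n)\to\begin{cases}1&\text{when }\la=0,\\1-1/e&\text{when }\la_z\le\la\le\infty.\end{cases}
$$
\end{theorem}

\begin{proof}
Since $\theta\to1$, \eqref{low1} gives $L\ge1-1/e$. The logarithm of the right-hand side of \eqref{low2} is at least $-n(x_n+n-d)/d$, which tends to $-\sqrt2\la z-\la^2$. This proves the lower bound.

For the upper bound fix $0<z'<z$. By Theorem~\ref{couple}, uniformly in $p$,
$$
\P(\chi_n^2\ge x_n)\le\P\Big(\sum_k\Big(Y_k-\frac mn\Big)+\sum_iZ_i\ge z'\sqrt{2m}\Big)+o(1).
$$
Let $\sigma=\max(2,m/n)$. The variables $1+(Y_k-m/n)/\sigma$ and $1+Z_i/\sigma$ are independent, non-negative and of mean one. By Theorem~\ref{feige}, the probability on the right is at most
$$
\max\big\{1-1/e,\ (1+z'\sqrt{2m}/\sigma)^{-1}\big\}.
$$
Since $\sqrt m/\sigma\to\la$, it remains to let $z'$ increase to $z$.
\end{proof}

\section{Discussion}

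Let $x_{m,\alpha}$ be the upper $\alpha$-quantile of the chi-square law with $m-1$ degrees of freedom, and let $z_\alpha$ be that of the standard normal law. The condition $x_{m,\alpha}\ge m+5$ holds for the $5\%$ test when $m\ge6$ and for the $1\%$ test when $m\ge3$.

\begin{example}
The table gives $1-e^{-\theta}$ at $x=x_{m,\alpha}$. Each entry with finite $m$ is the limit of the worst-case level as $n\to\infty$, and a lower bound on that level for every $n$.
\begin{center}
\begin{tabular}{l|cccccc}
$m-1$&5&10&20&100&1000&$\infty$\\\hline
$\alpha=0.05$&0.33&0.40&0.46&0.55&0.61&0.63\\
$\alpha=0.01$&0.26&0.33&0.40&0.52&0.59&0.63
\end{tabular}
\end{center}
With many classes, lowering the nominal level gives almost no protection.
\end{example}

Our two regimes are described by a single formula.

\begin{cor}[\bf Worst-case level of the usual test]
Fix $0<\alpha<1/2$. As $n\to\infty$,
$$
L_{n,m}(x_{m,\alpha})-\big(1-e^{-\theta(m,x_{m,\alpha})}\big)\to0
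$$
uniformly over all $m$ such that $x_{m,\alpha}\ge m+5$ and $m\le2(e-1)^2z_\alpha^2\,n^2$.
\end{cor}

\begin{proof}
Every admissible sequence $m_n$ has a subsequence along which either $m_n$ is constant, or $m_n\to\infty$ and $n/\sqrt{m_n}\to\la\ge\la_{z_\alpha}$. Apply Theorem~\ref{fixed} in the first case and Theorem~\ref{double} in the second.
\end{proof}

For the $5\%$ test this covers $6\le m\le15n^2$. Beyond the order $n^2$, the contrast with \citet{RW} is complete: when $\la=0$, the level tends to $0$ under (C), while the worst-case level tends to $1$.

Inverting \eqref{theta} gives the smallest critical value that is asymptotically safe for every null hypothesis. Here no growth condition on $m$ is needed.

\begin{cor}[\bf Distribution-free critical values]
Let $0<\alpha\le0.1$, $\tau=-\log(1-\alpha)$ and $c_m=(m-1)/\tau+\tau-2$. Then
$$
\sup_{m\ge2}|L_{n,m}(c_m)-\alpha|\to0\qquad\text{as }n\to\infty,
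$$
whereas $\inf_nL_{n,m}(x)>\alpha$ for every $m$ and every $x<c_m$.
\end{cor}

\begin{proof}
We have $c_m\ge m+5$ and $\theta(m,c_m)=\tau$. The lower bounds follow from \eqref{low1} and the monotonicity of $\theta$ and $L_{n,m}$ in $x$. For bounded $m$ the upper bound is Theorem~\ref{fixed}. If $m_n\to\infty$, Theorem~\ref{couple} gives $\chi_n^2=\sum_kY_k+o_\P(m)$ uniformly in $p$. For $1<r<1/\tau$, Lemma~\ref{rem} applied to the variables $nY_k/m$ with $t=rn$ yields
$$
L_{n,m}(c_m)\le1-\Big(1-\frac1{rn}\Big)^n+o(1)\to1-e^{-1/r}.
$$
Now let $r$ increase to $1/\tau$.
\end{proof}

We turn to earlier work. The classical limit theorems for a growing number of classes, such as those of \citet{Steck}, \citet{Holst} and \citet{Morris}, impose conditions on the null probabilities, as do the results of \citet{RW}. The error bounds of \citet{GPR} depend on the smallest expected count. None of these controls the supremum over $p$. \citet{Haberman} showed that unequal small expected counts can make the test severely biased, which concerns its power rather than its level.

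For fixed $m$, the limit laws in the proof of Theorem~\ref{fixed} are those that \citet{Yarnold} used to assess rules for minimum expected counts. Theorem~\ref{pois} identifies the worst of them. For $m=2$, inverting the test gives Wilson's interval, and \citet{BCD} point out that its $95\%$ version has coverage about $0.838$ at $p=0.1765/n$. These two numbers are $e^{-\theta}$ and $\theta$ for $x=3.84$. The example behind \eqref{low1} is thus the extension of that observation to $m$ classes. We are not aware of an earlier matching upper bound for $m>2$.

The constant $1/e$ is the one in the conjecture of \citet{Feige} on sums of independent non-negative variables. For an excess of at least one over the mean, the conjecture was proved by \citet{Fu} and \citet{NW}, using a theorem of \citet{VT}. \citet{Ling} then proved the more general conjecture of \citet{Samuels}, and \citet{HN} refined the bound in terms of the conditional mean of the sum below the threshold. We rely on this work, as detailed in the first appendix, but it does not contain our results. In the setting of Theorem~\ref{pois} the Samuels bound is $1-(1-1/x)^d$, which is never attained. For $m=6$ and the $5\%$ test it gives $0.377$, against the exact value $0.326$. Also, the multinomial statistic is not a sum of independent terms, and it is Theorem~\ref{couple} that makes Feige's inequality applicable when $m$ grows.

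Finally, we record what is not settled here.

\begin{remark}
Some lower bound on $x$ is needed in Theorem~\ref{pois}. For $d=1$ and $x=2$, the law $\xi(2)$ has tail probability $0.278$, while $1-e^{-\theta}=0.235$. We do not claim that $m+5$ is the best threshold. For $m<x<m+5$, which includes the $5\%$ test with $m\le5$, inequality \eqref{low1}, Lemma~\ref{rem} and the proof of Theorem~\ref{fixed} show only that the limit points of $L_{n,m}(x)$ lie between $1-e^{-\theta}$ and $1-(1-1/x)^{m-1}$.

For $0<\la<\la_z$ the two bounds in Theorem~\ref{double} do not meet, and we have not determined the limit. The lower bound shows that the value $1-1/e$ is exceeded for all small $\la$.
\end{remark}

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Tail Inequalities}

The first result is Corollary~1.3 of \citet{Ling}. It is used only in Theorem~\ref{double}.

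\begin{theorem}[\bf Feige's inequality]\label{feige}
If $S$ is a finite sum of independent non-negative variables with means at most one, then for every $y>0$
$$
\P(S\ge\E\,S+y)\le\max\{1-1/e,\ 1/(1+y)\}.
$$
\end{theorem}

The second is a form of the Samuels inequality with an explicit remainder. The deletion argument leading to \eqref{ling} is due to \citet{Ling}, and a sharp bound in terms of the same conditional mean is due to \citet{HN}. We include a proof of the form that we need.

\begin{lemma}\label{rem}
Let $\eta_1,\ldots,\eta_d$ be independent and non-negative, with means $a_i\le1$ and sum $T$. Suppose that $\Delta=t-\sum_ia_i>1$, and let $u=\E(T\,|\,T<t)$. Then
$$
\P(T<t)\ge\exp\Big(\frac{\Delta-1}{t-1}\cdot\frac u{t-u}\Big)\prod_{i=1}^d\Big(1-\frac{a_i}t\Big).
$$
\end{lemma}

\begin{proof}
Write $q=\P(T<t)$ and $R=t-u=\E(t-T\,|\,T<t)$. Then $\Delta\le R\le t$.

Assume first that each $\eta_i$ takes at most two values. Then $T=T_0+\sum_jw_jI_j$, where $T_0\ge0$ is a constant, the sum runs over the non-degenerate variables, $w_j>0$, and the $I_j$ are independent indicators with $0<w_j\E\,I_j\le a_j$. With $A=\{T<t\}$,
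$$
0\le\var(T\,|\,A)=\sum_jw_j\,\cov(T,I_j\,|\,A).
$$
So at least one covariance is non-negative. It equals $\P(I_j=0\,|\,A)(R'-R)$, where $R'$ is the value of $R$ for the sum $T-w_jI_j$, and $\P(I_j=0\,|\,A)>0$. Thus some term can be deleted without decreasing $R$.

Repeating this, we can number the terms so that the partial sums $T_j=T_0+\sum_{l\le j}w_lI_l$ satisfy $t-T_0=R_0\ge R_1\ge\cdots\ge R$. Here $R_j$ and $q_j$ denote the values of $R$ and $q$ for $T_j$, so that $q_0=1$. Put
$$
\ell_j=w_j\E\,I_j-(R_{j-1}-R_j)\le a_j.
$$
Then
$$
q_jR_j=\E(t-T_j)_+\ge\E\,(t-T_j)I(T_{j-1}<t)=q_{j-1}(R_j-\ell_j).
$$
Since $q_j\le q_{j-1}$, this also shows that $\ell_j\ge0$. Setting $\ell_i=0$ for the degenerate variables, we arrive at
\begin{equation}\label{ling}
q\ge\prod_i\Big(1-\frac{\ell_i}R\Big),\qquad0\le\ell_i\le a_i,\qquad\sum_i\ell_i=R-\Delta.
\end{equation}

Let $\phi(y)=-\log(1-y)-y$ and $v=1/R-1/t\ge0$. The function $\phi$ is increasing and convex, and $\phi'(1/R)=1/(R-1)$. Hence $\phi(\ell_i/R)\le\phi(a_i/t)+\ell_iv/(R-1)$. Also $\sum_i\ell_i/R=\sum_ia_i/t-\Delta v$. Therefore
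$$
-\log q\le-\sum_i\log\Big(1-\frac{a_i}t\Big)-\Big(\Delta-\frac{R-\Delta}{R-1}\Big)v.
$$
Since $R\le t$, the coefficient of $v$ in parentheses is at least $\omega=t(\Delta-1)/(t-1)$. Thus
\begin{equation}\label{two}
qF(R)\ge\prod_i(1-a_i/t),\qquad F(r)=\exp(\omega/t-\omega/r),
\end{equation}
which is the assertion.

In general, the law of each $\eta_i$ is a mixture of laws on at most two non-negative points, all with mean $a_i$ \citep[see, e.g.,][Proposition~2.3]{Ling}. Let $\tilde q$ and $\tilde R\ge\Delta$ be the values of $q$ and $R$ given the mixing variables. Then $q=\E\,\tilde q$ and $qR=\E\,\tilde q\tilde R$. The function $F$ is concave on $[\omega/2,\infty)$, and $\omega\le\Delta$. By Jensen's inequality $qF(R)\ge\E\,\tilde qF(\tilde R)$, so \eqref{two} remains true.
\end{proof}

\section{A Truncated Moment Inequality}

\begin{lemma}\label{trunc}
Let $\xi\sim\xi(\mu)$ with $0<\mu\le\infty$. If $y>\max(5,1/\mu-1)$, then $\E\,(\xi-\frac12)I(\xi<y)\ge0$.
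\end{lemma}

\begin{proof}
The case $\mu=\infty$ follows by letting $\mu\to\infty$, so let $\mu$ be finite. Write $\xi=s(N)$ with $s(k)=(k-\mu)^2/\mu$ and $N\sim\mathrm{Pois}(\mu)$. Let $f(k)=\P(N=k)$, with $f(-1)=0$. It suffices to find a set $W=\{k_0,\ldots,k_1\}$ such that $s<y$ on $W$, $s\ge1/2$ off $W$, and $\E\,(\xi-\frac12)I(N\in W)\ge0$. Because
$$
(s(k)-1)f(k)=(k-\mu)f(k-1)-(k+1-\mu)f(k),
$$
the last requirement is equivalent to
\begin{equation}\label{bdry}
(k_1+1-\mu)f(k_1)+(\mu-k_0)f(k_0-1)\le\frac12\,\P(N\in W).
\end{equation}

For $\mu\le1/2$ take $W=\{0,1\}$. Then \eqref{bdry} reads $(1-2\mu)(1-\mu)\ge0$. For $1/2<\mu<1$ take $W=\{0,1,2\}$. Then \eqref{bdry} reads $(3-\mu)\mu^2\le1+\mu+\mu^2/2$, which holds because the left-hand side is at most $2\mu$.

For $\mu\ge1$ take $W=\{k\ge0:s(k)\le5\}$, and put $r=k_1-\mu$ and $r'=\mu-k_0$. Split $\P(N\in W)$ into
$$
P_+=\int_\mu^{k_1+1}f(\lfloor v\rfloor)\,dv\qquad\text{and}\qquad P_-=\int_{k_0}^\mu f(\lfloor v\rfloor)\,dv.
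$$
We use the inequality $\sum_{j\ge0}(a-j)_+^2\ge a^2(a+1)/3$ for $a\ge0$, which follows by induction on $\lfloor a\rfloor$. For $\mu\le v<k_1+1$,
$$
\frac{f(\lfloor v\rfloor)}{f(k_1)}=\prod_{v<j\le k_1}\frac j\mu\ge1+\frac1\mu\sum_{v<j\le k_1}(j-\mu).
$$
Integration gives
$$
P_+\ge f(k_1)\Big(r+1+\frac1\mu\sum_{j\ge0}(r-j)_+^2\Big)\ge(r+1)f(k_1)\Big(1+\frac{r^2}{3\mu}\Big).
$$
If $k_0\ge1$, then for $k_0\le v<\mu$
$$
\frac{f(\lfloor v\rfloor)}{f(k_0-1)}=\prod_{k_0\le j\le v}\frac\mu j\ge1+\frac1\mu\sum_{k_0\le j\le v}(\mu-j),
$$
and in the same way $P_-\ge r'f(k_0-1)(1+r'^2/(3\mu))$. By the choice of $W$ we have $r>\sqrt{5\mu}-1$, and also $r'>\sqrt{5\mu}-1$ if $k_0\ge1$.

If $\mu\ge5$, then $(\sqrt{5\mu}-1)^2/\mu\ge16/5>3$. So the two terms on the left of \eqref{bdry} are at most $P_+/2$ and $P_-/2$, as required.

If $1\le\mu<5$, then $k_0=0$ and $r^2/\mu>(\sqrt5-1)^2>3/2$. The left-hand side of \eqref{bdry} is therefore at most $\frac23P_+$, and it is enough to show that $P_-\ge1/4$. For $k\le\mu\le k+1$ we have $P_-=\P(N\le k-1)+(\mu-k)f(k)$. The derivative of this expression in $\mu$ is $(k+1-\mu)(f(k)-f(k-1))\ge0$. Hence $P_-$ is at least its value at $\mu=1$, which is $1/e$.
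\end{proof}

\begin{thebibliography}{99}
\bibitem[Pearson(1900)]{Pearson}
Pearson, K., 1900. On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. Philos. Mag. 50, 157--175.
\end{thebibliography}

\end{document}
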